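# Exact Per-Device Error Floors and a Sharp Local-Training Threshold for Strongly Convex Federated Learning with Pruned Subnetworks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Hermes framework, each device trains a pruned subnetwork and the server averages every parameter over the devices that retain it. The main theorem for Hermes states that, once pruning stops, each device approaches its own optimal loss up to an error floor. That floor is expressed through constants assumed to hold along the run. We determine the floor from the problem itself, for $L$-smooth and $\mu$-strongly convex losses, fixed masks, full participation, exact gradients, any step size $\eta\le 2/(L+\mu)$, and any number $U$ of local steps.

For every overlap pattern, we prove linear convergence at the optimal rate, with a worst-case floor given exactly by a semidefinite program. We then find a threshold. Suppose that each of $N$ equally weighted devices belongs to at most $m\ge2$ parameter-sharing groups, of arbitrary sizes, and that the local optima lie within a fixed distance of one common network. Let $\varphi$ be the largest possible angle between a device's error and the displacement produced by its local training. If $m\sin^2\varphi<1$, the floor is bounded independently of $N$. If $m\sin^2\varphi>1$, the worst floor is $N^{\alpha+o(1)}$ for an explicit $\alpha\in(0,1)$. At $\eta=2/(L+\mu)$, the transition occurs exactly at $U=\log m\,/\,(2\log\frac{L+\mu}{L-\mu})$.

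## KEYWORDS

Federated learning, Personalization, Structured pruning, Convergence analysis, Lower bounds

## 1 INTRODUCTION

Federated learning (FL) [2] trains models across devices that keep their data locally. To cope with limited bandwidth and non-IID data, Li et al. proposed Hermes [1], in which each device prunes a base network and trains only what remains. Every device deploys its own subnetwork, so the relevant guarantee concerns each device separately. It should say how far sharing can pull a device away from its own optimum.

**Status Quo and Limitations.** Theorem 2 of [1] is a guarantee of this kind. It gives linear convergence of each device's loss up to a floor. Beyond smoothness and strong convexity, it makes three assumptions about the iterates. One of them bounds the difference between the gradients of any two devices throughout training. Since strong convexity ties gradients to errors, this assumption already controls the quantity of interest (Proposition 1).

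Later analyses of subnetwork training [3–8] bound a global objective or an average over devices. Passing from an average to one of $N$ devices costs a factor $N$. To our knowledge, it was not known when this factor can be avoided, or what replaces it otherwise.

**Challenges and Our Solutions.** There are two difficulties. (i) Aggregation is nonexpansive in the mean-square sense, but it can concentrate the errors of many devices on one. The errors travel through groups of unbounded size, so counting neighbors in the overlap graph does not control them. (ii) Several local steps on a nonquadratic loss generally do not amount to a gradient step on any surrogate loss.

For the first difficulty, we construct weights that peak at the device of interest and satisfy a Muckenhoupt condition on every sharing group. They come from a fixed-point argument and are bounded by a charging argument. For the second, we show that a single angle $\varphi$ captures local training in both the upper and the lower bound.

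**Summary of Contributions.** All results assume smooth, strongly convex losses, fixed masks, full participation, exact gradients, and $\eta\le2/(L+\mu)$.

- We prove a per-device bound with no assumption on the iterates. Its rate is optimal, and its floor is attained for every overlap pattern (Theorem 1).
- We show that the floor is independent of $N$ when $m\sin^2\varphi<1$, and we find its exact growth exponent when $m\sin^2\varphi>1$ (Theorem 2). This gives the number of local steps needed to protect every device (Corollary 1).
- Under the assumptions of [1], we obtain a faster rate, and a floor at most $5/|S_k|$ times theirs, where $|S_k|$ is the number of parameters of device $k$ (Proposition 1).

## 2 BACKGROUND AND MOTIVATION

### 2.1 Background on Hermes

There are $N$ devices with weights $p_j>0$ that sum to one. The *sparse phase* begins at the round $T_s$ after which no mask changes. Device $j$ then retains a set $S_j\subseteq[d]$ of parameters. We write $F_j:\mathbb R^{S_j}\to\mathbb R$ for its loss on this subnetwork, $W_j^*$ for the minimizer, and $F_j^*$ for the minimum.

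In each round, every device takes $U$ gradient steps of size $\eta$. The server then replaces each parameter by its $p$-weighted average over the devices that retain it. This is the aggregation described in §3.3 of [1].

Theorem 2 of [1] bounds $F_k(W_k^T)-F_k^*$ by a multiple of $(1-\eta R_k)^{U(T-T_s)}$ plus a floor $\frac L2Z_k^{\rm H}$, where

$$R_k=\mu Q\,\Gamma(k)-1,\qquad Z_k^{\rm H}\ge B/R_k\quad\text{when }R_k>0 .\tag{1}$$

Here $B$ and $Q$ come from Assumptions 3 and 4 of [1], and $\Gamma(k)=\sum_ip_i\sqrt{|S_i\cap S_k|}$.

### 2.2 Overlap Concentrates Error

Let device $1$ retain $m$ parameters and share each with a different device. Take equal weights and losses $\frac\mu2\|W-W_j^*\|^2$, with $W_1^*=0$ and $W_j^*=\delta$ for its $m$ partners. Each of these parameters converges to $\delta/2$. Device $1$ therefore has excess loss $\mu m\delta^2/8$, although no optimum is farther than $\delta$ from zero.

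With anisotropic losses, a device can also turn error received on some parameters into force exerted on others. The effect can then repeat along a chain of devices. We determine when it dies out and when it compounds.

## 3 THEORETICAL ANALYSIS

### 3.1 Notations and Terminologies

The *holder set* of a parameter is the set of devices that retain it. Let $\mathcal H$ be the family of distinct nonempty holder sets. A holder set is *shared* if it has at least two members. Parameters with one holder are *private*.

The masks have *width* at most $m$ if every device belongs to at most $m$ shared holder sets. Parameters with the same holders count once, and the size of a holder set is unrestricted. The width never exceeds the largest subnetwork size.

For $H\in\mathcal H$, let $\mathbb E_H$ denote the average over $j\in H$ with weights proportional to $p_j$. For a tuple $z=(z_j)$ with $z_j\in\mathbb R^{S_j}$, put $\|z\|_p^2=\sum_jp_j\|z_j\|^2$. Aggregation is the map $P$ given by $(Pz)_{j,c}=\mathbb E_H[z_{\cdot,c}]$, where $H$ is the holder set of parameter $c$. One round is

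$$W^{T+1}=P\,\mathcal T(W^T),\qquad \mathcal T(W)_j=(I-\eta\nabla F_j)^U(W_j).\tag{2}$$

Throughout, $0<\mu<L$, $0<\eta\le2/(L+\mu)$, $U\ge1$, and $\rho=(1-\eta\mu)^U$.

Call a function *admissible* if it is $L$-smooth and $\mu$-strongly convex. For an admissible $F$ with minimizer $0$, its *displacement* at $e$ is $g=e-(I-\eta\nabla F)^U(e)$. Let $\varphi$ be the supremum of the angle between $e\ne0$ and $g$, over all such $F$ in all finite dimensions. Put

$$q=\sin\varphi,\qquad a=\cos\varphi .$$

These numbers depend only on $\mu,L,\eta,U$.

**Lemma 1.** *We have $0<\varphi<\pi/2$, and the following hold.*

1. *There is $r>0$ with this property. If $e\neq0$ and $g$ make angle $\varphi$ in a space of dimension at least $U+1$, and $\|g\|=r\|e\|$, then $g$ is the displacement at $e$ of some admissible function with minimizer $0$.*
2. *There is $\lambda>0$ such that $\|e-g/\lambda\|\le q\|e\|$ for every displacement $g$ at $e$.*
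3. *With $\rho_0=(1-\eta\frac{L+\mu}2)^U$, we have $(\rho-\rho_0)/2\le q\le\rho$. If $U=1$, then $q=\frac{L-\mu}{L+\mu}$. If $\eta=\frac2{L+\mu}$, then $q=\rho$.*

*Proof.* See Appendix A. □

### 3.2 Convergence Analysis

We keep the first two assumptions of [1]. The third assumption below only names the heterogeneity of the local optima, since every instance satisfies it for some radii.

**Assumption 1.** *Each $F_j$ is $L$-smooth.*

**Assumption 2.** *Each $F_j$ is $\mu$-strongly convex.*

**Assumption 3.** *Some $\theta\in\mathbb R^d$ satisfies $\|W_j^*-\theta|_{S_j}\|\le\delta_j$ for all $j$. We write $\delta=\max_j\delta_j$.*

We now define the floor. To each $H\in\mathcal H$ attach a Euclidean space and vectors $y_H,\ b_{j,H},\ \gamma^0_{j,H},\dots,\gamma^{U-1}_{j,H}$ in it, for $j\in H$. Concatenating over all $H\ni j$ gives vectors $y_j,b_j,\gamma_j^u$. Put $e_j^u=y_j-b_j-\eta\sum_{i<u}\gamma_j^i$, and let $f_j^u$ be real variables. Define $Z_k$ as the supremum of $f_k^0$ subject to three constraints:

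- **(P1)** $\|\sum_{j\in H}p_j\sum_u\gamma^u_{j,H}\|^2=0$ for every $H$.
- **(P2)** $\|b_j\|^2\le\delta_j^2$ for every $j$.
- **(P3)** For every $j$, each ordered pair of triples $(e,\gamma,f),(e',\gamma',f')$ from $\{(e_j^u,\gamma_j^u,f_j^u)\}_{0\le u<U}\cup\{(0,0,0)\}$ satisfies

$$f-f'-\langle\gamma',e-e'\rangle\ge\frac\mu2\|e-e'\|^2+\frac{\|\gamma-\gamma'-\mu(e-e')\|^2}{2(L-\mu)}.\tag{3}$$

The constraints are linear in the $f_j^u$ and in one Gram matrix of order $1+(U+1)|H|$ for each $H$. So $Z_k$ is the value of a semidefinite program that does not involve the number of parameters per holder set.

**Theorem 1.** *Let Assumptions 1–3 hold. From any starting point, iteration (2) converges, and for all $k$ and $T\ge T_s$,*

$$\sqrt{F_k(W_k^T)-F_k^*}\ \le\ \sqrt{Z_k}+\sqrt{\frac L{2p_k}}\;\Delta\,(1-\eta\mu)^{U(T-T_s)},\tag{4}$$

*where $\Delta=\|W^{T_s}-W^*\|_p+2\delta/(1-q)$.*

*For all $\mathcal H$, $p$, $(\delta_j)$ and $k$, some instance with these data has $F_k(W_k^T)-F_k^*\to Z_k$. It needs at most $1+(U+1)|H|$ parameters for each holder set $H$. The factor $1-\eta\mu$ cannot be reduced either.*

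*Proof.* See Appendix B. □

We next evaluate the worst floor over all masks of a given width. For $0<\psi<\varphi$, let

$$n(\psi)=\frac{\tan\psi}{\tan(\varphi-\psi)},\qquad t(\psi)=\tan\psi\,\tan(\varphi-\psi)<1 .$$

For $m\ge2$, define

$$\alpha=\sup\left\{\frac{\log\big((m-1)\tan^2\psi\big)}{\log\big((m-1)\,n(\psi)\big)}\ :\ 0<\psi<\varphi,\ \ (m-1)\tan^2\psi>1\right\}.\tag{5}$$

The range of $\psi$ is empty exactly when $mq^2\le1$, and then we set $\alpha=0$. Otherwise the ratio lies in $(0,1)$, because $\tan^2\psi=nt<n$. It tends to $0$ at both ends of the range. Hence the supremum is attained and $0<\alpha<1$.

**Theorem 2.** *Let $m\ge2$. In (a) and (b), the masks are arbitrary of width at most $m$, and the weights are arbitrary.*

*(a) If $m\sin^2\varphi<1$, then for every $k$,*

$$Z_k\le\frac{L\,(1+\sqrt m)^2}{2a^2\,(1-q\sqrt m)^2}\,\delta^2 .$$

*(b) For every $\alpha'\in(\alpha,1)$ there is $C=C(m,\varphi,\alpha')$ such that $Z_k\le CL\delta^2p_k^{-\alpha'}$ for every $k$.*

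*(c) If $m\sin^2\varphi>1$, there is $c=c(m,\mu,L,\eta,U)>0$ with the following property. For every $\delta>0$ and all large $N$, some instance satisfying Assumptions 1–3, with $N$ equally weighted devices, radii $\delta$ and width at most $m$, has*

$$\lim_{T\to\infty}F_1(W_1^T)-F_1^*\ \ge\ c\,\delta^2N^{\alpha}.$$

*In particular, for equal weights and $m\sin^2\varphi>1$, the worst floor is $\delta^2N^{\alpha+o(1)}$.*

*Proof.* See Appendix C. □

**Remark 1.** *Three features of Theorem 2 deserve mention. 1) By §2.2, the factor of order $m$ in (a) is necessary when $N>m$. 2) Taking $\psi=\varphi/2$ in (5) shows that $\alpha\to1$ as $m\to\infty$ for fixed $\varphi$, so the trivial factor $N$ returns for wide masks. 3) In the instance of (c), device 1 and all devices that overlap with it have the same optimum, zero. Its whole error is caused by devices with which it shares nothing.*

**Corollary 1.** *Fix $m\ge2$ and let $U_*=\dfrac{\log m}{2\log(1/(1-\eta\mu))}$. If $U>U_*$, the floor for masks of width at most $m$ is bounded independently of $N$. If $U<U_*-U_0$, the worst such floor grows as a positive power of $N$. Here $U_0$ depends only on $\mu,L,\eta$, and $U_0=0$ when $\eta=2/(L+\mu)$.*

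*Proof.* By Lemma 1(3), $c_0\rho\le q\le\rho$ with $c_0=\frac{\eta(L-\mu)}{4(1-\eta\mu)}$, and $q=\rho$ at the largest step size. Also, $m\rho^2=(1-\eta\mu)^{2(U-U_*)}$. Apply Theorem 2. □

We finally compare with [1] under its own hypotheses. Regard each subnetwork gradient as a vector in $\mathbb R^d$ by padding it with zeros. Assumption 3 of [1], as displayed there, states that

$$\|\nabla F_i(W_i^t)-\nabla F_j(W_j^t)\|^2\le B\quad\text{for all }i,j\text{ and all local steps }t.\tag{6}$$

**Proposition 1.** *If Assumptions 1–3 and (6) hold, then (4) holds with $10LB/\mu^2$ in place of $Z_k$. If Assumption 4 of [1] also holds and $R_k>0$, then $R_k<\mu$ and*

$$\frac{10LB}{\mu^2}\le\frac5{|S_k|}\cdot\frac L2Z_k^{\rm H}.$$

*Proof.* See Appendix D. □

**Remark 2.** *Whenever the bound of [1] is contractive, our rate is faster, and our floor is smaller if $|S_k|>5$ and $B>0$. The prefactors of the transient terms are not comparable, because ours involves the initial errors of all devices. Proposition 1 and Theorem 2(c) also show that the constant $B$ in (6) can be as large as a multiple of $\delta^2N^\alpha$.*

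## 4 DISCUSSION

**Stochastic Gradients.** Suppose that local gradients are conditionally unbiased with variance at most $\sigma^2$. Run the noisy and exact iterations from the same point, and let $V$ be their expected squared distance in $\|\cdot\|_p$. A local step increases $V$ to at most $(1-\eta\mu)^2V+\eta^2\sigma^2$, and aggregation does not increase it. Hence $V\le\eta\sigma^2/\mu$ at all times. By (9) below, (4) holds for the root of the expected excess loss after adding $\sqrt{L\eta\sigma^2/(2\mu p_k)}$.

**Scope of the Results.** Theorem 1 holds from any starting point, so it needs no assumption on the pruning phase. The lower bounds are worst cases over masks, and we do not claim that magnitude pruning produces those masks. The floor measures the optimization cost of sharing and does not account for its statistical benefit. We leave open the $N^{o(1)}$ factor in Theorem 2, including whether the floor is bounded at $m\sin^2\varphi=1$. We do not treat partial participation or nonconvex losses.

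## 5 RELATED WORK

**Federated Subnetwork Training.** Ding et al. [3] analyze the same holder-normalized averaging and bound a gradient norm of the global objective. Zhou et al. [4] and Wu et al. [5] prove global stationarity bounds for heterogeneous submodels. Huang et al. [6] bound an average over personalized sparse models. For strongly convex losses, Deng et al. [7] treat random and rolling masks, and Dabaja and El-Azouzi [8] prove geometric convergence of the global model to a neighborhood under fixed masks. Hermes [1] is the closest earlier work, as it bounds each device's loss against that device's own optimum.

**Location and Sensitivity of the Limit.** When all devices hold all parameters, Hendrickx and Rabbat [9] show that local minimizers in the unit ball give a joint minimizer in the ball of radius $1+\sqrt{L/\mu}$, for any $N$. This setting has width one, and Theorem 2 shows that independence of $N$ can fail already at width two. Charles and Konečný [10] and Wang [11] bound the bias caused by local updates when the whole model is shared. Rebeschini and Tatikonda [12], Brown et al. [13], and Shin et al. [14] show that sensitivity in network optimization decays with graph distance. Summing such bounds over all devices requires control of neighborhood sizes, which bounded width does not provide.

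**Origins of the Techniques.** The program for $Z_k$ applies the performance estimation method of Drori and Teboulle [15] and Taylor et al. [16]. Colla and Hendrickx [17] use that method for distributed algorithms. Lemma 1(2) is a nonlinear version of Gustafson's min-max theorem for operator angles [18]. The condition in Lemma 2 is Muckenhoupt's $A_2$ condition [19], and building a weight above a given function is Rubio de Francia's idea [20]. The growth exponent is analogous to the critical exponent in Meyers' estimate for elliptic equations [21], and our lower bound is in the spirit of Faraco's staircase construction [22].

## 6 CONCLUSION

For smooth, strongly convex losses, we determined the worst-case floor of each device in the sparse phase of Hermes, with full participation and exact gradients. Over masks of width $m$, the floor is independent of the number of devices when $m\sin^2\varphi<1$ and can grow polynomially when $m\sin^2\varphi>1$. Local steps therefore have a second use besides saving communication: a number of them logarithmic in $m$ prevents errors from compounding across devices.

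## A PROOF OF LEMMA 1

We use the standard fact that $I-\eta\nabla F$ is $(1-\eta\mu)$-Lipschitz for admissible $F$ and $\eta\le2/(L+\mu)$.

**Part 3.** This fact gives $\|e-g\|\le\rho\|e\|$. Hence $\varphi<\pi/2$ and $q\le\rho$.

For $d_1,d_2>0$, the angle between $e=(\sqrt{d_2},\sqrt{d_1})$ and $\operatorname{diag}(d_1,d_2)e$ has sine $|d_1-d_2|/(d_1+d_2)$. We apply this three times.

- A quadratic with curvatures $\mu$ and $(L+\mu)/2$ has $d_1=1-\rho$ and $d_2=1-\rho_0$. So $q\ge(\rho-\rho_0)/2>0$.
- For $U=1$, curvatures $\mu$ and $L$ give $q\ge\frac{L-\mu}{L+\mu}$. The reverse inequality follows from $\|e-\frac2{L+\mu}\nabla F(e)\|\le\frac{L-\mu}{L+\mu}\|e\|$, since $g$ is parallel to $\nabla F(e)$.
- For $\eta=2/(L+\mu)$, take $F(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\max(x_2,0)^2$. If $x_2>0$, the first step multiplies $x_2$ by $-(1-\eta\mu)$, and later steps multiply it by $1-\eta\mu$. Thus $d_1=1-\rho$ and $d_2=1+\rho$, so $q=\rho$.

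**Part 1.** Restricting $F$ to the span of $e$ and the $U$ gradients does not change the trajectory. Neither does adding $\frac\mu2\|\cdot\|^2$ in new orthogonal directions. The rescaling $x\mapsto\tau^2F(x/\tau)$ preserves admissibility and multiplies $e$ and $g$ by $\tau$. So it suffices to consider unit vectors $e\in\mathbb R^{U+1}$.

By the Arzelà–Ascoli theorem, the gradients of admissible functions with minimizer $0$ form a compact family under locally uniform convergence. The angle is continuous in $(F,e)$ because $\|g\|\ge1-\rho$. Hence the supremum $\varphi$ is attained.

Let $r=\|g\|$ for a maximizing pair. Any pair with the same angle and length ratio is obtained from it by rescaling, adding dimensions, and applying an orthogonal map.

**Part 2.** Let $\mathcal G$ be the set of points $(\langle e,g\rangle,\|g\|^2)$ over all displacements at unit vectors $e$. Direct sums of rescaled functions show that $\mathcal G$ is convex. By the definition of $\varphi$, it is disjoint from the open convex set

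$$\mathcal O=\{(x,z):z>0,\ x<a\sqrt z\}.$$

So there are $(c_1,c_2)\ne0$ and $c_3$ such that $c_1x+c_2z$ is at least $c_3$ on $\mathcal G$ and at most $c_3$ on $\mathcal O$.

Letting $x\to-\infty$ in $\mathcal O$ gives $c_1\ge0$. If $c_1=0$, then $c_2<0\le c_3$, which is impossible because $z>0$ on $\mathcal G$. So we may take $c_1=1$.

Now $a\sqrt z+c_2z\le c_3$ for all $z>0$. This forces $c_2=-1/(2\lambda)$ for some $\lambda>0$, and $c_3\ge a^2\lambda/2$. On $\mathcal G$ we obtain

$$\|e-g/\lambda\|^2=1-\frac2\lambda\Big(x-\frac z{2\lambda}\Big)\le1-a^2=q^2 .$$

Rescaling extends this to all $e$. □

## B PROOF OF THEOREM 1

The map $P$ is an orthogonal projection for $\|\cdot\|_p$, and $\mathcal T$ is $\rho$-Lipschitz. So (2) has a unique fixed point $W^\infty$, and

$$\|W^T-W^\infty\|_p\le\rho^{T-T_s}\|W^{T_s}-W^\infty\|_p .\tag{7}$$

A tuple $W$ is the fixed point exactly when $PW=W$ and $P(W-\mathcal TW)=0$. We call the second condition *balance*. Define

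$$e_j=W_j^\infty-W_j^*,\qquad y_j=W_j^\infty-\theta|_{S_j},\qquad b_j=W_j^*-\theta|_{S_j},$$

and put $g=W^\infty-\mathcal TW^\infty$ and $v=e-g/\lambda$. Since $Py=y$ and $Pg=0$, Lemma 1(2) gives

$$e=y-b,\qquad y=P(b+v),\qquad\|v_j\|\le q\|e_j\|,\qquad\|b_j\|\le\delta_j.\tag{8}$$

We need the following lemma, whose proof comes after that of the theorem. For positive weights $\ell_j$, write $\|z\|_{p\ell}^2=\sum_jp_j\ell_j\|z_j\|^2$.

**Lemma 2.** *Suppose that $\mathbb E_H[\ell]\,\mathbb E_H[1/\ell]\le K$ for all $H\in\mathcal H$, and that $q\sqrt K<1$. Then*

$$\|e\|_{p\ell}\le\frac{1+\sqrt K}{1-q\sqrt K}\,\|b\|_{p\ell}.$$

*Proof of Theorem 1.* We use the interpolation theorem of Taylor, Hendrickx and Glineur [16, Theorem 4]. It states that finitely many triples have the form $(e,\nabla F(e),F(e))$ for a single admissible $F$ if and only if every ordered pair of them satisfies (3).

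Given an instance, run one round from $W^\infty$. Let $\gamma_j^u$ and $f_j^u$ be the gradients and excess losses along the local steps. Split these gradients, and the vectors $y$ and $b$, according to holder sets. Balance is (P1), Assumption 3 is (P2), and the interpolation theorem gives (P3). Hence $F_k(W_k^\infty)-F_k^*\le Z_k$.

Conversely, take a feasible point, and realize the Gram matrix for $H$ in dimension $1+(U+1)|H|$. Let these coordinates be parameters held by $H$. Choose an admissible $\tilde F_j$ that interpolates the triples in (P3), and set $F_j(W)=\tilde F_j(W-b_j)$ and $\theta=0$. Then $W_j^*=b_j$, so Assumption 3 holds. Local training from $y_j$ visits the points $b_j+e_j^u$. By (P1), $y$ is the fixed point, and the limiting excess loss of device $k$ is $f_k^0$.

Lemma 2 with $\ell\equiv1$ and $K=1$ gives $\|e\|_p\le2\delta/(1-q)$ for every instance. The feasible set of Gram matrices and values is therefore bounded. It is also closed, so $Z_k$ is attained. The same estimate gives $\|W^{T_s}-W^\infty\|_p\le\Delta$.

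Smoothness and the inequality $\|\nabla F_k\|^2\le2L(F_k-F_k^*)$ imply

$$\sqrt{F_k(W')-F_k^*}\le\sqrt{F_k(W)-F_k^*}+\sqrt{L/2}\,\|W'-W\|.\tag{9}$$

Combining (7), (9) and $\sqrt{p_k}\|z_k\|\le\|z\|_p$ proves (4).

Finally, take all losses equal to $\frac\mu2\|W\|^2$ and start from a nonzero tuple fixed by $P$. Each round multiplies the error by exactly $\rho$, so the rate is optimal. □

*Proof of Lemma 2.* For a parameter $c$ with holder set $H$, the Cauchy–Schwarz inequality gives

$$\mathbb E_H[\ell]\,(\mathbb E_H[z_{\cdot,c}])^2\le\mathbb E_H[\ell]\,\mathbb E_H[1/\ell]\,\mathbb E_H[\ell z_{\cdot,c}^2]\le K\,\mathbb E_H[\ell z_{\cdot,c}^2].$$

Multiplying by $\sum_{j\in H}p_j$ and summing over $c$ yields $\|Pz\|_{p\ell}\le\sqrt K\|z\|_{p\ell}$. By (8),

$$\|e\|_{p\ell}\le\|b\|_{p\ell}+\sqrt K\big(\|b\|_{p\ell}+q\|e\|_{p\ell}\big).$$

Rearranging proves the lemma. □

## C PROOF OF THEOREM 2

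By Theorem 1, $Z_k$ is attained by an instance with the same holder sets, and its value is at most $\frac L2\|e_k\|^2$. For (a) and (b), it therefore suffices to bound $\|e_k\|$ in (8).

### C.1 Part (a)

Split each vector into its shared and private coordinates. Balance gives $g_j^{\rm pr}=0$, so $v_j^{\rm pr}=e_j^{\rm pr}$. The bound $\|v_j\|\le q\|e_j\|$ becomes

$$\|v_j^{\rm sh}\|^2+a^2\|e_j^{\rm pr}\|^2\le q^2\|e_j^{\rm sh}\|^2 .$$

Thus $\|v_j^{\rm sh}\|\le q\|e_j^{\rm sh}\|$ and $\|e_j\|\le\|e_j^{\rm sh}\|/a$.

Let $E=\max_j\|e_j^{\rm sh}\|$. On the block of parameters with a given shared holder set, $y$ is a convex combination of restrictions of the vectors $b_j^{\rm sh}+v_j^{\rm sh}$. Its norm there is at most $\delta+qE$. Each device has at most $m$ such blocks, so

$$E\le\sqrt m\,(\delta+qE)+\delta .$$

Hence $E\le(1+\sqrt m)\delta/(1-q\sqrt m)$, which proves (a). □

### C.2 Part (b)

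For $s>1$ and $0<\phi<\pi/2$, define

$$C_s(\phi)=\max_{0\le\psi\le\phi}\ \tan^{s+1}\!\psi\ \tan^{s-1}(\phi-\psi).$$

We use the following lemma and prove it at the end of this subsection.

**Lemma 3.** *Let $\xi\ge1$ be a finitely supported random variable with $\mathbb E[\xi]\,\mathbb E[1/\xi]=1/\sin^2\phi$. Then*

$$\Pr(\xi=1)\le C_s(\phi)\,\mathbb E[\xi^s\mathbf 1_{\xi>1}].$$

**Step 1: choosing the constants.** Put $s=1/(1-\alpha')>1$. We claim that $(m-1)nt^s<1$ for every $\psi\in(0,\varphi)$.

If $(m-1)nt\le1$, this follows from $t<1$. Otherwise, since $nt=\tan^2\psi$, definition (5) gives

$$\frac{\log(1/t)}{\log((m-1)n)}\ge1-\alpha>\frac1s,$$

which is the claim.

The function $nt^s=\tan^{s+1}\psi\,\tan^{s-1}(\varphi-\psi)$ is continuous on $[0,\varphi]$ and vanishes at the endpoints. Hence $(m-1)C_s(\varphi)<1$. By continuity, we can fix $\phi\in(\varphi,\pi/2)$ with $(m-1)C_s(\phi)<1$.

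Write $C_s=C_s(\phi)$ and $K=1/\sin^2\phi$. Then $K>1$ and $q\sqrt K<1$.

**Step 2: constructing the weights.** Give device $k$ the base value $\ell_k^0=1$, and every other device the base value $\ell_j^0=p_k^{1/s}$. For levels $z_H\in[0,1]$, indexed by the shared holder sets, define

$$\ell_j=\max\big(\{\ell_j^0\}\cup\{z_H:H\ni j\}\big),\qquad K_H=\mathbb E_H[\ell]\,\mathbb E_H[1/\ell].$$

The map that replaces each $z_H$ by the projection of $z_H+K_H-K$ onto $[0,1]$ is continuous. By Brouwer's theorem it has a fixed point, which we use from now on.

If $z_H=1$, then $\ell\equiv1$ on $H$, so $K_H=1<K$ and the map would lower $z_H$. Hence $z_H<1$ for all $H$. The fixed-point condition now gives

$$K_H\le K\ \text{ for all }H,\qquad K_H=K\ \text{ whenever }z_H>0 .\tag{10}$$

The first inequality also holds for singleton holder sets, where $K_H=1$. Moreover, $\ell_k=1$.

**Step 3: charging.** Suppose $z_H>0$. Apply Lemma 3 to $\xi=\ell_j/z_H$, with $j\in H$ drawn with probability proportional to $p_j$. This gives

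$$\sum_{j\in H:\ \ell_j=z_H}p_j\ell_j^s\ \le\ C_s\sum_{j\in H:\ \ell_j>z_H}p_j\ell_j^s .\tag{11}$$

Call device $j$ *raised* if $\ell_j>\ell_j^0$. Let $X$ and $X_0$ be the sums of $p_j\ell_j^s$ over the raised devices and the other devices, respectively. The choice of base values gives $X_0\le2p_k$.

Sum (11) over all $H$ with $z_H>0$. A raised device appears on the left for at least one of its holder sets. It therefore appears on the right at most $m-1$ times. Any other device appears on the right at most $m$ times. Hence $X\le C_s\big((m-1)X+mX_0\big)$, and

$$\sum_jp_j\ell_j^s=X+X_0\le C_1p_k,\qquad C_1=\frac{2(1+C_s)}{1-(m-1)C_s}.$$

**Step 4: conclusion.** Jensen's inequality gives $\sum_jp_j\ell_j\le(C_1p_k)^{1/s}$. By (10) and Lemma 2,

$$p_k\|e_k\|^2\le\Big(\frac{1+\sqrt K}{1-q\sqrt K}\Big)^2\delta^2\,(C_1p_k)^{1/s}.$$

Since $1-1/s=\alpha'$, part (b) follows. □

*Proof of Lemma 3.* We reduce to a variable with two values. Let $\omega=\mathbb E[1-1/\xi]$, which is positive because $\xi$ is not constant. Let $\nu$ be the law of $\xi$ reweighted by $(1-1/\xi)/\omega$. It is a probability measure on $(1,\infty)$. Let $x>1$ be its mean, and put $\vartheta=\omega x/(x-1)$.

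The functions $z/(z-1)$ and $z^{s+1}/(z-1)$ are convex on $(1,\infty)$. For the second one, the second derivative is $z^{s-1}(z-1)^{-3}$ times

$$s(s+1)(z-1)^2-2(s+1)z(z-1)+2z^2 .$$

This is a quadratic form in $(z-1,z)$ with discriminant $4(s+1)(1-s)<0$, so it is positive. Jensen's inequality under $\nu$ now gives

$$\Pr(\xi>1)=\omega\,\mathbb E_\nu\frac z{z-1}\ge\vartheta,\qquad\mathbb E[\xi^s\mathbf 1_{\xi>1}]=\omega\,\mathbb E_\nu\frac{z^{s+1}}{z-1}\ge\vartheta x^s .\tag{12}$$

In particular, $\vartheta\le1$. The variable that equals $x$ with probability $\vartheta$, and $1$ otherwise, has the same values of $\mathbb E[\xi-1]=\omega x$ and $\mathbb E[1-1/\xi]=\omega$ as $\xi$. Therefore

$$\cot^2\phi=\mathbb E[\xi]\,\mathbb E[1/\xi]-1=\vartheta(1-\vartheta)\frac{(x-1)^2}x ,$$

and so $\vartheta<1$. With $\bar n=(1-\vartheta)/\vartheta$ and $\bar t=1/x$, this identity reads

$$\tan\phi=\frac{\sqrt{\bar n\bar t}+\sqrt{\bar t/\bar n}}{1-\bar t}.$$

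By the addition formula for the tangent, some $\psi\in(0,\phi)$ satisfies $\tan^2\psi=\bar n\bar t$ and $\tan^2(\phi-\psi)=\bar t/\bar n$. By (12),

$$\frac{\Pr(\xi=1)}{\mathbb E[\xi^s\mathbf 1_{\xi>1}]}\le\bar n\,\bar t^{\,s}=\tan^{s+1}\!\psi\ \tan^{s-1}(\phi-\psi)\le C_s(\phi).\qquad\square$$

### C.3 Part (c)

Let $\psi$ attain the supremum in (5), and put

$$x=\tan\psi,\qquad A=a+qx=\frac{\cos(\varphi-\psi)}{\cos\psi},\qquad D=\frac qx-a=\frac{\sin(\varphi-\psi)}{\sin\psi}>0 .$$

Then $A/D=n(\psi)$. With $\Lambda=(m-1)n(\psi)>1$, we have $(m-1)x^2=\Lambda^\alpha$. Constants below depend only on $m,\mu,L,\eta,U$.

**Step 1: generation sizes.** Set $N_0=1$ and $D_0=0$. For $i\ge0$, define

$$x_i=\frac q{D_i+a},\quad A_i=a+qx_i,\quad J_i=\Big\lceil\frac{N_iA_i}D\Big\rceil,\quad D_{i+1}=\frac{N_iA_i}{J_i},\quad N_{i+1}=(m-1)J_i .$$

We have $0\le D_i\le D$, so $x_i\ge x$, $A_i\ge A$, and $N_{i+1}\ge\Lambda N_i$.

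Next, $D-D_{i+1}\le D/J_i=O(\Lambda^{-i})$. Hence $A_i=A+O(\Lambda^{-i})$ and $N_{i+1}\le\Lambda N_i\,(1+O(\Lambda^{-i}))$. The product of the error factors converges, so

$$N_0+\dots+N_h\le C_2\Lambda^h\quad\text{for all }h.$$

For large $N$, let $h\ge2$ be the largest integer with $C_2\Lambda^h\le N$.

**Step 2: masks.** Create generations $0,\dots,h$ of sizes $N_0,\dots,N_h$. Device 1 is generation $0$.

For each $i<h$, divide generation $i+1$ into $m-1$ groups of $J_i$ devices. For each group, create one parameter of *level* $i$, held by that group and by all of generation $i$. Give device 1 a private parameter of level $-1$.

A device of generation $i$ now holds one parameter of level $i-1$ and, if $i<h$, all $m-1$ parameters of level $i$. The width is therefore at most $m$. Finally, give every device $U+1$ further private parameters. Add devices that share nothing, with loss $\frac\mu2\|W\|^2$, to reach $N$ devices in total. All weights are equal.

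**Step 3: a balanced point.** Let $W$ assign the value $Y_i$ to every parameter of level $i$, and zero to all other parameters. Here $Y_{h-1}=Y>0$ will be fixed later, and

$$Y_{i-1}=\sqrt{m-1}\;x_i\,Y_i\qquad(0\le i<h).$$

With $r$ from Lemma 1(1), prescribe the displacement $g_j$ of a device of generation $i$ as follows:

- $-rD_iY_{i-1}$ on its parameter of level $i-1$;
- $rA_iY_i$ on each parameter of level $i$, if $i<h$;
- zero on its remaining parameters.

On a parameter of level $i\ge0$, the displacements sum to $rY_i(N_iA_i-J_iD_{i+1})=0$. On the parameter of level $-1$, the displacement is zero because $D_0=0$. So balance holds.

**Step 4: losses.** Consider a device $j$ of generation $i<h$, and put $I=(m-1)Y_i^2$. Since $D_ix_i=q-ax_i$,

$$\begin{aligned}
\|W_j\|^2&=I\,(1+x_i^2),\\
\langle W_j,g_j\rangle&=rI\,\big(a+qx_i-x_i(q-ax_i)\big)=ra\,\|W_j\|^2,\\
\|g_j\|^2&=r^2I\,\big((a+qx_i)^2+(q-ax_i)^2\big)=r^2\|W_j\|^2 .
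\end{aligned}$$

Thus $W_j$ and $g_j$ make angle $\varphi$ and have length ratio $r$. Lemma 1(1) supplies an admissible $F_j$ with minimizer $W_j^*=0$ and displacement $g_j$ at $W_j$.

For a device of generation $h$, take

$$F_j=\tfrac\mu2\|\cdot-W_j^*\|^2,\qquad W_j^*=W_j-\frac{g_j}{1-\rho}.$$

Its displacement at $W_j$ is $g_j$, and $\|W_j^*\|\le Y\big(1+rD/(1-\rho)\big)$. Choose $Y$ so that this bound equals $\delta$. Then Assumption 3 holds with $\theta=0$.

**Step 5: the error of device 1.** The point $W$ is fixed by $P$ and is balanced, so it is the limit of (2) from every starting point. Strong convexity and $x_i\ge x$ give

$$F_1(W_1)-F_1^*\ge\frac\mu2Y_{-1}^2\ge\frac\mu2\big((m-1)x^2\big)^hY^2=\frac\mu2\Lambda^{\alpha h}Y^2 .$$

Since $\Lambda^h>N/(C_2\Lambda)$ and $Y$ is a constant multiple of $\delta$, the right side is at least $c\,\delta^2N^\alpha$. □

## D PROOF OF PROPOSITION 1

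By continuity, (6) also holds along the round that starts at $W^\infty$. Let $e_j^u\in\mathbb R^d$ be the zero-padded error of device $j$ after $u$ local steps of that round. Put $\bar e^u=\sum_jp_je_j^u$ and $E=\max_j\|e_j^0\|$, and let device $i$ attain this maximum.

Balance gives $\bar e^U=\bar e^0$. Contraction gives $\|e_j^u\|\le\exp(-\eta\mu u)E$. Summing (6) over the first $u$ steps and averaging over $j$ gives

$$\|(e_i^0-e_i^u)-(\bar e^U-\bar e^u)\|\le\eta u\sqrt B\qquad(1\le u\le U).$$

If $\eta\mu U\le3$, take $u=U$. Since $z/(1-\exp(-z))$ is increasing,

$$E\le\frac{\eta U\sqrt B}{1-\exp(-\eta\mu U)}\le\frac{3\sqrt B}{\mu\,(1-\exp(-3))}.$$

If $\eta\mu U>3$, take $u=\lceil2/(\eta\mu)\rceil$. Since $\eta\mu<1$, we have $2\le\eta\mu u<3$, so $u\le U$. Then

$$\big(1-2\exp(-2)-\exp(-3)\big)E\le3\sqrt B/\mu .$$

In both cases $E^2\le20B/\mu^2$. Hence $F_k(W_k^\infty)-F_k^*\le10LB/\mu^2$, and (7) and (9) give the first claim.

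Assumption 4 of [1] requires, for all devices $i,j$ and all masks $M$,

$$Q\le\left|\frac{\langle M\odot\nabla F_i(W_i^t),W_j^t\rangle}{\|M\odot M_i\|^2\,\langle\nabla F_i(W_i^t),W_j^t\rangle}\right| ,$$

where $M_i$ is the indicator vector of $S_i$. Taking $i=j=k$ and $M=M_k$ gives $Q\le1/|S_k|$. Since $\Gamma(k)\le\sqrt{|S_k|}$,

$$R_k\le\frac\mu{\sqrt{|S_k|}}-1\le\frac{\mu^2}{4|S_k|}.$$

The first inequality gives $R_k<\mu$. The second, together with (1), gives $\frac L2Z_k^{\rm H}\ge2|S_k|LB/\mu^2$, which is the remaining claim. □
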